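\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,booktabs,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
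\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}

\title{\bfseries Matrix Structures Preserved by the Regular Riccati Equations
of Steerable Continuous-Time Hermitian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\bigskip

\begin{abstract}
The optimal cost of a linear Hermitian matrix-valued system is given by a
generalized Riccati equation. We ask which linear structures, such as sparsity
patterns, this equation can preserve when the system can be steered between any
two positive definite states. We work in continuous time, with finitely many
inputs and a positive semidefinite cost whose input weight is positive definite.

A subspace containing the identity is preserved for some steerable system if
and only if it is a Cholesky space, that is, a space closed under the updates of
a block Cholesky elimination. For sufficiency we design correlated multiplicative
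noise that cancels the fill-in exactly. For necessity, which allows continuously
time-varying data, we bound the decay rate of the part of the state that cannot
be eliminated.

For complex Hermitian sparsity patterns and time-invariant data, the answer
depends on the class of systems. Deterministic systems give exactly the disjoint
unions of cliques. Completely positive systems give exactly the trivially perfect
graphs. General cone-preserving systems give exactly the chordal graphs. For real
symmetric patterns, real It\^o systems already give all chordal graphs.
\end{abstract}

\section{Introduction}

Linear systems on the cone of positive semidefinite matrices describe the second
moments of deterministic and stochastic linear systems in a single language.
Briat~\cite{Briat} studies optimal control, steering, dissipativity and games for
such systems, asking only that the dynamics preserve the cone. The optimal cost is
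then linear in the state, with a coefficient that solves a generalized Riccati
equation of the kind met in stochastic control~\cite{AitRami,Damm}. The closing
discussion of~\cite{Briat} asks how much of the theory survives on other cones.

The Hermitian theory produces other cones by itself. Suppose that the Riccati
equation preserves a subspace $\cS$. The optimal cost then sees only the
projection of the state on $\cS$, which ranges over the dual of the cone of
positive semidefinite elements of $\cS$. For a sparsity pattern, only the variances
and the covariances of neighboring coordinates matter. Any subspace is preserved
by some system whose input has no effect. We therefore ask which subspaces can be
preserved while the system remains steerable.

For deterministic systems, preserved structures usually come from algebras.
Spatial invariance is the standard example~\cite{Bamieh}, and Pates and
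Rantzer~\cite{Pates} recover circulant structure from a Bellman equation on a cone.
The link between quadratic Riccati equations and Jordan algebras is
classical~\cite{Koecher}. For sparse data one generally obtains only spatial decay
of the solution~\cite{Motee}. Exact results include the conditions for a completely
decentralized regulator of McCurdy, Collins and Jensen~\cite{McCurdy}. Adlercreutz
and Pates~\cite{Adlercreutz} use chordality and a Cholesky factorization of matrices
of shift operators to expose sparsity in certain optimal control laws. These works
treat particular families of plants and do not classify the subspaces that a
Riccati equation can preserve.

In numerical linear algebra, the patterns with a Cholesky factorization free of
fill-in are the chordal graphs~\cite{VA}. Those whose positive semidefinite cone is
homogeneous are the trivially perfect graphs~\cite{TV}. Ishi~\cite{Ishi} introduced
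matrix spaces covering both chordal patterns and all homogeneous cones. Chojecki,
Graczyk, Ishi and Ko{\l}odziejek~\cite{Chojecki} extended them to Block-Cholesky spaces,
in order to evaluate integrals arising in statistics. Our Cholesky spaces are a
Hermitian, coordinate-free version of that notion. We know of no earlier
control-theoretic characterization of these spaces.

Controllability of the covariance under additive noise is studied
in~\cite{Chen,Liu}. For multiplicative noise, Goreac~\cite{Goreac} and L\"u and
Wang~\cite{LuWang} characterize approximate and null controllability by subspace
iterations, and the latter note that some input must act on the drift without
producing noise. Our reduction is in the spirit of those iterations. They test a
given system, whereas ours depends only on the subspace and applies to every
system that preserves it.

We answer the question for continuous-time systems with regular costs
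(Definition~\ref{def:inv}). A subspace containing the identity is preserved for some
steerable system exactly when it is a Cholesky space (Theorem~\ref{th:equiv}). For
sparsity patterns and time-invariant data, the graphs that occur are the following
(Theorem~\ref{th:graphs}).

\begin{center}
\begin{tabular}{lll}
\toprule
Steerable systems & Complex Hermitian pattern & Real symmetric pattern\\
\midrule
deterministic & disjoint unions of cliques & disjoint unions of cliques\\
completely positive & trivially perfect graphs & chordal graphs\\
cone-preserving & chordal graphs & chordal graphs\\
\bottomrule
\end{tabular}
\end{center}

Suitable noise thus allows exact structure that is impossible without noise.
Moreover, the difference between preserving the cone, as in~\cite{Briat}, and
complete positivity is visible on $4\times4$ tridiagonal matrices.

Section~\ref{sec:prelim} contains the definitions and the algebraic lemmas.
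Section~\ref{sec:sub} treats general subspaces, and Section~\ref{sec:cp} treats
sparsity patterns. Section~\ref{sec:disc} returns to cones.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\Hn$ for the real space of $n\times n$ Hermitian matrices,
$\ip{P}{Y}=\tr(PY)$ for its inner product, and $\|\cdot\|$ for the operator norm.
Projections are orthogonal. The coordinate vectors are $e_i$, and
$e_{ij}:=e_ie_j^*$. Let $E:=[\,I_n\ \ 0\,]\in\C^{n\times(n+m)}$ and partition
$M\in\mathbb{H}^{n+m}$ as
$\bigl[\begin{smallmatrix}M_1&M_2\\M_2^*&M_3\end{smallmatrix}\bigr]$ with
$M_1\in\Hn$. The extended Schur lemma states that $M\succeq0$ if and only if
$M_3\succeq0$, $\ker M_3\subseteq\ker M_2$ and $M_1\succeq M_2M_3^\dagger M_2^*$.

Throughout, $\cS$ is a real subspace of $\Hn$ \emph{containing $I$}, and
$\cS_+:=\{P\in\cS:P\succeq0\}$. Any subspace containing a positive definite matrix
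takes this form after a change of state coordinates.

For a graph $G$ on $\{1,\dots,n\}$, the set $N[j]$ consists of $j$ and its
neighbors, and $N[\Omega]:=\bigcup_{j\in\Omega}N[j]$. Let
\[
  \cS_G:=\{P\in\Hn:P_{ij}=0\text{ whenever }i\notin N[j]\},
\]
and let $\cS_G^\R$ be the space of real matrices in $\cS_G$. A vertex $j$ is
\emph{simplicial} if $N[j]$ is a clique. A graph is \emph{chordal} if it has no
induced cycle of length at least four. Equivalently, it can be emptied by deleting
simplicial vertices one at a time~\cite{VA}.

\subsection{Dynamical systems}

\begin{definition}[System]\label{def:sys}
A \emph{system} is a family of real-linear maps
$\cF(t,\cdot):\mathbb{H}^{n+m}\to\Hn$, continuous in $t\in[0,T]$, whose adjoints
satisfy
\begin{equation}\label{eq:cone}
  z^*\cF^*(t,P)z\ge0\qquad\text{whenever }P\succeq0\text{ and }PEz=0.
\end{equation}
A \emph{trajectory} is an integrable function $X:[0,T]\to\mathbb{H}^{n+m}$ such
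that $X\succeq0$, the block $X_1$ is absolutely continuous, and
$\dot X_1=\cF(t,X)$ almost everywhere. The system is \emph{steerable} on $[0,T]$ if,
for all $X^0,X^f\succ0$, some trajectory has $X_1(0)=X^0$ and $X_1(T)=X^f$.
\end{definition}

A time-invariant system is called steerable if it is steerable on some horizon.
We omit $t$ when it is fixed. For a gain $K\in\C^{m\times n}$, put
\[
  \cL_K(P):=\begin{bmatrix}I\\K\end{bmatrix}^*\cF^*(P)\begin{bmatrix}I\\K\end{bmatrix}.
\]
The closed loop is $\dot X_1=\cL_K^*(X_1)$. By~\cite{SV}, a linear map $\mathcal A$
generates a semigroup preserving the positive semidefinite cone if and only if
$\ip{P}{\mathcal A(Y)}\ge0$ for all $P,Y\succeq0$ with $\ip{P}{Y}=0$. Hence
\eqref{eq:cone} makes every $e^{s\cL_K^*}$, $s\ge0$, preserve the cone. This is how
we make precise the cone invariance assumed in~\cite{Briat}.

\begin{definition}[It\^o systems]\label{def:ito}
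An \emph{It\^o system} is a time-invariant system given, for $z=(x,u)$, by
\begin{equation}\label{eq:ito}
  z^*\cF^*(P)z=2\re x^*P(Ax+Bu)+\sum_\alpha\xi_\alpha(z)^*P\,\xi_\alpha(z),
\end{equation}
with finitely many \emph{diffusion vectors} $\xi_\alpha:\C^{n+m}\to\C^n$, each
linear or conjugate-linear. It is \emph{completely positive} if all of them are
linear, $\xi_\alpha(z)=C_\alpha x+D_\alpha u$. It is \emph{real} if in addition all
coefficient matrices are real, and \emph{deterministic} if there are no diffusion
vectors.
\end{definition}

The right side of~\eqref{eq:ito} is a Hermitian form in $z$ and
satisfies~\eqref{eq:cone}. It describes the second moments of
$\dd x=(Ax+Bu)\,\dd t+\sum_\alpha\xi_\alpha(x,u)\,\dd w_\alpha$, with independent
real Brownian motions $w_\alpha$. No probability is needed in the proofs.

\subsection{The Riccati map}

\begin{definition}[Invariant subspace]\label{def:inv}
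A \emph{regular cost} is a continuous $Z:[0,T]\to\mathbb{H}^{n+m}$ with
$Z\succeq0$ and $Z_3\succ0$. The \emph{Riccati map} is
\[
  \cR(t,P):=M_1-M_2M_3^{-1}M_2^*,\qquad M:=Z(t)+\cF^*(t,P).
\]
The subspace $\cS$ is \emph{invariant} for $(\cF,Z)$ if $\cR(t,P)\in\cS$ for all $t$
and all $P\in\cS_+$.
\end{definition}

By~\eqref{eq:cone}, $M_3\succeq Z_3\succ0$ when $P\succeq0$. The minimum of
$\int_0^T\ip{Z}{X}\,\dd t+\ip{Z_T}{X_1(T)}$, for $Z_T\succeq0$, is
$\ip{P(0)}{X_1(0)}$, where $-\dot P=\cR(t,P)$ and $P(T)=Z_T$; see~\cite{Briat}.
Invariance says that this equation stays in $\cS$, from any terminal time, whenever
the terminal weight is in $\cS_+$.

We shall use substitutions $u\to Kx+Uu$ with $U$ invertible. They act on $Z$ and
$\cF^*(P)$ by congruence. They leave $E^*E$, condition~\eqref{eq:cone} and $\cR$
unchanged, and they preserve complete positivity.

\begin{lemma}[First and second variations]\label{lem:var}
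Let $\cS$ be invariant and $P\in\cS_+$. Put $M:=Z+\cF^*(P)$,
$K:=-M_3^{-1}M_2^*$ and $\phi(H):=\cF^*(H)_2^*+\cF^*(H)_3K$. Then, for all
$H\in\cS$,
\[
  \cL_K(H)\in\cS\qquad\text{and}\qquad\phi(H)^*M_3^{-1}\phi(H)\in\cS.
\]
\end{lemma}

\begin{proof}
The map $\cR$ is real analytic on the convex open subset of $\cS$ where the pivot
block $(Z+\cF^*(\cdot))_3$ is positive definite. This set contains $\cS_+$, which
has nonempty interior in $\cS$, so $\cR$ maps the whole set into $\cS$. The
substitution $u\to Kx+u$ turns $Z+\cF^*(P+\varepsilon H)$ into
\[
  \begin{bmatrix}\cR(P)+\varepsilon\cL_K(H)&\varepsilon\phi(H)^*\\
  \varepsilon\phi(H)&M_3+O(\varepsilon)\end{bmatrix}.
\]
Hence $\cR(P+\varepsilon H)=\cR(P)+\varepsilon\cL_K(H)
-\varepsilon^2\phi(H)^*M_3^{-1}\phi(H)+O(\varepsilon^3)$, and every Taylor
coefficient lies in $\cS$.
\end{proof}

\subsection{Pivots and Cholesky spaces}\label{sec:pivot}

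Consider the linear space
\[
  \cW(\cS):=\{W\in\Hn:PWP\in\cS\text{ for all }P\in\cS\}.
\]
Taking $P=I$ shows that $\cW(\cS)\subseteq\cS$. A \emph{pivot} of $\cS$ is a nonzero
projection in $\cW(\cS)$.

\begin{lemma}[Pivots]\label{lem:pivot}
The projection onto the range of any nonzero $W\in\cW(\cS)$ is a pivot. If $c$ is a
pivot and $p:=I-c$, then:
\begin{enumerate}[\upshape(a)]
\item $e^{sc}\cS e^{sc}=\cS$ for all $s\in\R$, and $p\cS p\subseteq\cS$;
\item if $Y\in\cS$ and $cYc$ is positive definite on $\im c$, then the Schur
complement $Y-Y(cYc)^\dagger Y$ lies in $p\cS p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W\in\cW(\cS)$ and $P\in\cS$. Expanding $(P+I)W(P+I)$ gives $WP+PW\in\cS$, so
$e^{sW}\cS e^{sW}=\cS$. With $\tilde P:=e^{sW}Pe^{sW}$ we get
$PWe^{2sW}P=e^{-sW}\tilde PW\tilde Pe^{-sW}\in\cS$. Differentiating in $s$ shows
that $W^j\in\cW(\cS)$ for all $j\ge1$. The range projection of $W$ is a linear
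combination of these powers.

Part~(a) follows by taking $W=c$ and then letting $s\to-\infty$. For~(b), the curve
$Y_s:=Y-sYc(I+s\,cYc)^{-1}cY$, $s\ge0$, solves $\dot Y_s=-Y_scY_s$. This vector field
is tangent to $\cS$, so $Y_s\in\cS$. As $s\to\infty$, $Y_s$ tends to the Schur
complement, which is annihilated by $c$.
\end{proof}

\begin{definition}[Cholesky space, after~\cite{Ishi,Chojecki}]\label{def:chol}
The space $\cS$ is a \emph{Cholesky space} if there are mutually orthogonal nonzero
projections $c_1,\dots,c_r$ with sum $I$ such that, with $p_k:=c_k+\dots+c_r$,
\begin{equation}\label{eq:chol}
  p_kPc_kPp_k\in\cS\qquad\text{for all }P\in\cS\text{ and }k=1,\dots,r.
\end{equation}
\end{definition}

A \emph{run of elimination} on $\cS$ is defined as follows. Start with $p_1=I$. If
$p_k\ne0$ and the space $\cS_k:=p_k\cS p_k$, viewed on $\im p_k$, has a pivot, choose
one, call it $c_k$, and put $p_{k+1}:=p_k-c_k$. Otherwise stop, and call $\Pi:=p_k$
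the \emph{residual}. By Lemma~\ref{lem:pivot}(a), every $\cS_k$ is contained in $\cS$.
Therefore $\cS$ is a Cholesky space if and only if some run has residual zero.
Finding a pivot only requires solving the linear equations that define
$\cW(\cS_k)$.

\begin{lemma}[Graphs]\label{lem:chordal}
Each of $\cS_G$ and $\cS_G^\R$ has a run with residual zero if $G$ is chordal, and a
run with nonzero residual otherwise.
\end{lemma}

\begin{proof}
If $j$ is simplicial, then $e_{jj}$ is a pivot, and eliminating it deletes $j$ from
the graph. If $j$ has two nonadjacent neighbors $a,b$, take
$P=e_{aj}+e_{ja}+e_{bj}+e_{jb}$. Any pivot $c$ then has $c_{jj}=(PcP)_{ab}=0$. So a
graph without simplicial vertices has no pivot. Deleting simplicial vertices for as
long as possible gives the required run.
\end{proof}

\section{Invariant Subspaces of Steerable Systems}\label{sec:sub}

\subsection{Sufficient condition}

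We first show that noise does not prevent steering if each input disturbs only
earlier coordinates. The proof enlarges the set of transition maps by taking limits,
following the saturation method of Jurdjevic and Kupka~\cite{JK}.

\begin{lemma}[Triangular noise]\label{lem:steer}
Consider an It\^o system with $m\ge n$. Suppose that, for each $j\le n$, the input
$u_j$ enters the drift as $u_je_j$ and enters the diffusion vectors only along
$e_1,\dots,e_{j-1}$. Then the system is steerable on every horizon.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closure of the semigroup generated by the pairs
$(t,e^{t\cL_K^*})$, for all $t\ge0$ and all gains $K$, where times are added and maps
are composed. Write $\Ad_g(Y):=gYg^*$. Let $\rho_j$ be the projection onto the span
of $e_j,\dots,e_n$, with $\rho_{n+1}=0$, and put $\pi_j:=\Ad_{\rho_j}$.

\smallskip\noindent\textbf{Step 1: Instantaneous moves.}
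We claim that
\begin{equation}\label{eq:moves}
  \bigl(0,\Ad_{\rho_{j+1}+e_jy^*}\bigr)\in\Sigma
  \qquad\text{for all }j\le n\text{ and }y\in\im\rho_j.
\end{equation}
We use induction on $j$. We have $(0,\pi_j)\in\Sigma$, trivially for $j=1$ and
otherwise by the previous case with $y=0$. Since
$(\pi_je^{t\cL_K^*/k}\pi_j)^k\to e^{t\pi_j\cL_K^*\pi_j}\pi_j$ as $k\to\infty$, the
pair $(t,e^{t\pi_j\cL_K^*\pi_j}\pi_j)$ is in $\Sigma$.

Fix $v\in\im\rho_j$. Let $K$ be the feedback $u_j=t^{-1}v^*x$, with all other inputs
zero. If $P=\pi_j(P)$, then $P$ annihilates $e_1,\dots,e_{j-1}$, so
\[
  \cL_K(P)=\cL_0(P)+t^{-1}(Pe_jv^*+ve_j^*P).
\]
On the range of $\pi_j$, the map $t\pi_j\cL_K^*\pi_j$ therefore tends to
$Y\mapsto e_jv^*Y+Yve_j^*$ as $t\to0$. Hence $(0,\Ad_g)\in\Sigma$ for
\[
  g=\exp(e_jv^*)\rho_j=\rho_j+\frac{e^\theta-1}{\theta}\,e_jv^*,
  \qquad\theta:=v^*e_j,
\]
where the fraction is $1$ if $\theta=0$. These matrices include every
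$\rho_{j+1}+e_jy^*$ with $y\in\im\rho_j$ and $y_j\ne0$. As $\Sigma$ is closed,
\eqref{eq:moves} follows.

\smallskip\noindent\textbf{Step 2: The reachable set.}
Let $y\in\C^n$ with $y_n\ne0$. Put $g_n:=y_ne_{nn}$ and
$g_j:=\rho_{j+1}+(y_j/y_n)e_{jn}$ for $j<n$. Then $g_1\cdots g_n=ye_n^*$. So
$Y\mapsto Y_{nn}\,yy^*$ is a limit of feedback transition maps whose durations tend
to zero.

Given $X^0\succ0$ and $T>0$, precede each of these by free motion, so that the total
duration is $T$. The matrix $e^{T\cL_0^*}(X^0)$ is positive definite, because an
invertible map preserving the cone preserves its interior. The closure of the
reachable set at time $T$ thus contains all positive semidefinite matrices of rank
one. The reachable set is convex, so its closure is the whole cone. A convex set has
the same interior as its closure, and hence every $X^f\succ0$ is reachable.
\end{proof}

\begin{theorem}[Sufficiency]\label{th:suff}
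Let $\cS$ be a Cholesky space and $A\in\C^{n\times n}$. There is an It\^o system
with $m=n$ and drift $Ax+u$, steerable on every horizon, for which $\cS$ is invariant
under every cost $Z=\diag(Q,I)$ with $Q\in\cS_+$. If $A$ and all elements of $\cS$
are real, the system can be chosen real.
\end{theorem}

\begin{proof}
Choose orthonormal coordinates in which $c_1,\dots,c_r$ are consecutive diagonal
blocks, and put $q_k:=I-p_k$. Taking $P=I$ in~\eqref{eq:chol} shows that all $c_k$
and $q_k$ lie in $\cS$.

\smallskip\noindent\textbf{Step 1: Cancelling the fill-in of the drift.}
Let $\pi^\perp$ be the projection of $\Hn$ onto $\cS^\perp$, and set
\[
  \Psi(P):=\mu\tr(P)I-\pi^\perp(A^*P+PA).
\]
The Choi matrix of $\Psi$ is $\mu I$ plus a fixed Hermitian matrix. For large $\mu$ it
is positive semidefinite, so $\Psi(P)=\sum_\alpha C_\alpha^*PC_\alpha$ by Choi's
theorem~\cite{Choi}. Include the diffusion vectors $C_\alpha x$. The map
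$\Theta(P):=A^*P+PA+\Psi(P)$ takes its values in $\cS$.

\smallskip\noindent\textbf{Step 2: Cancelling the fill-in of the input.}
For each pair $(i,j)$ with $i$ in an earlier block than $j$, include the diffusion
vector
\begin{equation}\label{eq:xi}
  \xi_{ij}(z):=\bar u_je_i-\bar x_ie_j.
\end{equation}
Its contribution to~\eqref{eq:ito} is
$P_{ii}|u_j|^2+P_{jj}|x_i|^2-2\re(\bar x_iP_{ij}u_j)$. The last term cancels the
$(i,j)$ term of $2\re x^*Pu$. Consequently
\[
  \cF^*(P)_1=\Theta(P)+\sum_k\tr(c_kP)\,q_k,\qquad
  \cF^*(P)_2=\sum_kp_kPc_k,\qquad
  \cF^*(P)_3=\sum_k\tr(q_kP)\,c_k,
\]
and
\begin{equation}\label{eq:explicit}
  \cR(P)=Q+\Theta(P)+\sum_k\tr(c_kP)\,q_k-\sum_k\frac{p_kPc_kPp_k}{1+\tr(q_kP)}.
\end{equation}
Every term lies in $\cS$ when $P\in\cS_+$. Lemma~\ref{lem:steer} gives steerability.

\smallskip\noindent\textbf{Step 3: The real case.}
The $c_k$ are real, so the coordinates can be chosen real. The map $\Psi$ commutes
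with conjugation, so its Choi matrix is real and the $C_\alpha$ can be chosen real.
Replace~\eqref{eq:xi} by $u_je_i-x_ie_j$. This does not change $\cF^*(P)$ for real
$P$, and Lemma~\ref{lem:steer} still applies.
\end{proof}

\begin{example}[A tridiagonal regulator]
For a path, noise along the edges is enough. Consider the real system
\[
  \dd x_j=u_j\,\dd t+u_{j+1}\,\dd w_j-x_{j-1}\,\dd w_{j-1},\qquad j=1,\dots,n,
\]
with running cost $x^\top Qx+|u|^2$, where quantities with indices out of range are
zero. It is steerable by Lemma~\ref{lem:steer}. If $P\succeq0$ is real and tridiagonal,
with $a_j=P_{jj}$ and $b_j=P_{j,j+1}$, then
\[
  x^\top\cR(P)x=x^\top Qx+\sum_ja_{j+1}x_j^2-\sum_j\frac{(a_jx_j+b_jx_{j+1})^2}{1+a_{j-1}}.
\]
For tridiagonal $Q,Z_T\succeq0$, the Riccati equation reduces to $2n-1$ scalar
equations. The unconstrained optimal control is
$u_j=-(a_jx_j+b_jx_{j+1})/(1+a_{j-1})$, which uses a single neighbor.
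\end{example}

\subsection{Necessary condition}

The next proposition is the main estimate. Without a pivot, the attainable decay rate
is bounded in terms of the number of inputs and the size of one fixed closed loop,
which is the uncontrolled system when $Z_2=0$. The bound does not involve the strength
of the actuators. This uniformity is what lets us treat time-varying systems.

\begin{proposition}[Speed limit]\label{prop:speed}
Suppose that $\cS$ has no pivot. There is a constant $\kappa$, depending only on $\cS$,
with the following property. If $\cS$ is invariant for a system with $m$ inputs and a
regular cost, then at each time
\begin{equation}\label{eq:speed}
  \cF^*(I)+\kappa^m\ell\,E^*E\succeq0,\qquad
  \ell:=\max_{0\preceq H\preceq I}\|\cL_{K_0}(H)\|,\qquad K_0:=-Z_3^{-1}Z_2^*.
\end{equation}
\end{proposition}

\begin{proof}
After a substitution $u\to K_0x+Uu$, we may assume that $Z_2=0$, $Z_3=I$ and
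\[
  \cF^*(H)=\begin{bmatrix}\cL_0(H)&\cB(H)\\\cB(H)^*&\cN(H)\end{bmatrix},\qquad
  \Lambda:=\cN(I)=\diag(\nu_1,\dots,\nu_m),\quad\nu_1\ge\dots\ge\nu_m\ge0.
\]
The map $\cN$ is positive by~\eqref{eq:cone}. Put $B:=\cB(I)$ and
$\beta_i:=|Be_i|^2$.

\smallskip\noindent\textbf{Step 1: $\cB(H)$ is close to $HB$.}
Let $p$ be any projection in $\Hn$ and $x$ a unit vector with $px=0$. Applying
\eqref{eq:cone} to $(\theta x,u)$ for all $\theta\in\C$ gives
$|x^*\cB(p)u|^2\le\ell\,u^*\cN(p)u$. Therefore
$|(I-p)\cB(p)u|^2\le\ell\,u^*\cN(p)u$. In the identity
\[
  \cB(p)-pB=(I-p)\cB(p)-p\,\cB(I-p),
\]
the two terms on the right have orthogonal ranges. Adding the bounds for $p$ and
$I-p$ yields
\begin{equation}\label{eq:close}
  |(\cB(H)-HB)u|^2\le\ell\,u^*\Lambda u
\end{equation}
for $H=p$. Every $H$ with $0\preceq H\preceq I$ is a convex combination of
projections, so \eqref{eq:close} holds for all such $H$.

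\smallskip\noindent\textbf{Step 2: An inequality at every scale.}
For $s>0$, put
\[
  J:=sI+\Lambda,\qquad V:=BJ^{-1/2},\qquad
  \sigma:=\tr(BJ^{-1}\Lambda J^{-1}B^*)=\sum_i\frac{\beta_i\nu_i}{(s+\nu_i)^2}.
\]
Let $H\in\cS$ with $0\preceq H\preceq I$. At $P=I/s$, Lemma~\ref{lem:var} has
$M_3=J/s$ and $K=-J^{-1}B^*$. It gives
\[
  (HV+\Delta)(HV+\Delta)^*\in\cS,\qquad
  \Delta:=(\cB(H)-HB)J^{-1/2}-BJ^{-1}\cN(H)J^{-1/2}.
\]
By~\eqref{eq:close}, the first term of $\Delta$ has norm at most $\sqrt\ell$. Since
$0\preceq\cN(H)\preceq\Lambda\preceq J$, the second has norm at most
$\|BJ^{-1}\cN(H)^{1/2}\|\,\|\cN(H)^{1/2}J^{-1/2}\|\le\sqrt\sigma$. With
$d:=\sqrt\ell+\sqrt\sigma$, we obtain
\[
  \dist(HVV^*H,\cS)\le2\|V\|d+d^2.
\]

Now consider the seminorm
$W\mapsto\max\{\dist(HWH,\cS):H\in\cS,\ 0\preceq H\preceq I\}$ on $\Hn$. The
matrices $H$ range over a set with nonempty interior in $\cS$, so its kernel is
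$\cW(\cS)$, which is zero by Lemma~\ref{lem:pivot}. The seminorm thus dominates
$\delta\|W\|$ for some $\delta\in(0,1]$ depending only on $\cS$. Taking $W=VV^*$ gives
$(1+\delta)\|V\|^2\le(\|V\|+d)^2$. Since $\tr(VV^*)\le n\|V\|^2$ and
$d^2\le2(\ell+\sigma)$, it follows that $\tr(VV^*)\le\gamma(\ell+\sigma)$, where
$\gamma:=2n(\sqrt{1+\delta}-1)^{-2}>1$. Explicitly,
\begin{equation}\label{eq:scale}
  \sum_{i=1}^m\frac{\beta_i}{s+\nu_i}\Bigl(1-\frac{\gamma\nu_i}{s+\nu_i}\Bigr)
  \le\gamma\ell\qquad\text{for all }s>0.
\end{equation}

\smallskip\noindent\textbf{Step 3: One input at a time.}
Letting $s\to0$ in~\eqref{eq:scale} shows that $\beta_i=0$ whenever $\nu_i=0$. If
$\nu_k>0$, take $s=(2\gamma-1)\nu_k$. The terms with $i>k$ are nonnegative, the term
$i=k$ equals $\beta_k/(4\gamma\nu_k)$, and each term with $i<k$ is at least
$-\gamma\beta_i/\nu_i$. Hence
\[
  \frac{\beta_k}{\nu_k}\le4\gamma^2\Bigl(\ell+\sum_{i<k}\frac{\beta_i}{\nu_i}\Bigr).
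\]
By induction, $\ell+\tr(B\Lambda^\dagger B^*)\le\kappa^m\ell$ with
$\kappa:=1+4\gamma^2$. We also have $\ker\Lambda\subseteq\ker B$ and
$\cL_0(I)\succeq-\ell I$. The extended Schur lemma gives~\eqref{eq:speed}.
\end{proof}

A pivot can be removed by counting the corresponding state coordinates as inputs.

\begin{lemma}[Reduction]\label{lem:red}
Let $\cS$ be invariant for a system and a regular cost. Let $c\ne I$ be a pivot and
$p:=I-c$. There are a system with state space $\im p$ and input space
$\im c\oplus\C^m$, and a regular cost, for which $p\cS p$ is invariant. Every
trajectory of the original system is a trajectory of this one.
\end{lemma}

\begin{proof}
Put $\cF'(X):=p\cF(X)p$ and $Z':=Z+E^*cE$. The adjoint of $\cF'$ is the restriction of
$\cF^*$ to matrices $P=pPp$. So \eqref{eq:cone} and the statement on trajectories are
inherited. If $x\in\im c$ and the form $Z'$ vanishes at $(x,u)$, then $x=0$, and hence
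$u=0$. Thus $Z'$ is regular.

Let $P\in p\cS p$ with $P\succeq0$, and put $Y:=\cR(P)+c\in\cS$. For $x\in\im c$ we have
$Px=0$, so \eqref{eq:cone} gives
\[
  x^*\cR(P)x=\min_u\,(x,u)^*\bigl(Z+\cF^*(P)\bigr)(x,u)\ge0.
\]
Hence $cYc\succeq c$. Minimizing first over $u$ and then over $cx$ shows that the new
Riccati map sends $P$ to $Y-Y(cYc)^\dagger Y$. This lies in $p\cS p$ by
Lemma~\ref{lem:pivot}(b).
\end{proof}

\begin{theorem}[Necessity]\label{th:nec}
Let $\cS$ be invariant for a possibly time-varying system and regular cost on $[0,T]$.
Suppose that some run of elimination has residual $\Pi\ne0$. Then there is
$\lambda<\infty$ such that every trajectory satisfies
\begin{equation}\label{eq:decay}
  \ip{\Pi}{X_1(t)}\ge e^{-\lambda t}\ip{\Pi}{X_1(0)},\qquad0\le t\le T.
\end{equation}
In particular, the system is not steerable on $[0,T]$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:red} along the run. We obtain a system on $\im\Pi$, with $m'$
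inputs and continuous data, whose invariant subspace $\Pi\cS\Pi$ has no pivot. Its
quantity $\ell(t)$ is continuous. By Proposition~\ref{prop:speed},
$\cF^*(t,\Pi)+\lambda E^*\Pi E\succeq0$ with $\lambda:=\kappa^{m'}\max_t\ell(t)$. Pairing
with $X(t)\succeq0$ gives $\frac{\dd}{\dd t}\ip{\Pi}{X_1}\ge-\lambda\ip{\Pi}{X_1}$, which
proves~\eqref{eq:decay}. So $I$ cannot be steered to $\varepsilon I$ when
$\varepsilon<e^{-\lambda T}$.
\end{proof}

\subsection{Equivalence and corollaries}

\begin{theorem}[Equivalence]\label{th:equiv}
For a real subspace $\cS\subseteq\Hn$ containing $I$, the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $\cS$ is a Cholesky space;
\item $\cS$ is invariant for the cost $Z=I$ and some It\^o system that is steerable on
every horizon;
\item on some horizon, $\cS$ is invariant for some steerable system and some regular
cost, both possibly time-varying;
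\item every run of elimination on $\cS$ has residual zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:suff} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is
immediate. Theorem~\ref{th:nec} gives (iii)$\Rightarrow$(iv), and
(iv)$\Rightarrow$(i) was noted in Section~\ref{sec:pivot}.
\end{proof}

The question is therefore decided by at most $n$ steps of linear algebra, with
arbitrary choices of pivots. For example, neither the Hermitian nor the real symmetric
Toeplitz matrices can occur when $n\ge3$. Indeed, for a pivot $c$ and
$P=e_{1n}+e_{n1}$, the Toeplitz matrix $PcP$ has diagonal $(c_{nn},0,\dots,0,c_{11})$.
Since $c$ is itself Toeplitz, its diagonal vanishes, which is impossible.

The same spaces arise if one only asks for structured stationary solutions.

\begin{corollary}[Algebraic Riccati equation]\label{cor:are}
The space $\cS$ is a Cholesky space if and only if there are a steerable time-invariant
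system and $R\succ0$ such that, for every $Q\in\cS_+$, the equation $\cR(P)=0$ with
$Z=\diag(Q,R)$ has a solution in $\cS_+$.
\end{corollary}

\begin{proof}
Suppose that the solutions exist. Write $\cR=Q+\cR_0$ and
$\mathcal E:=\{P\in\cS_+:\cR_0(P)\in\cS\}$. The projection of $\cR_0$ on $\cS$ is smooth,
and it maps $\mathcal E$ onto a set containing $-\cS_+$. So $\mathcal E$ has positive
Lebesgue measure in $\cS$. By analyticity, $\mathcal E=\cS_+$. Hence $\cS$ is invariant,
and Theorem~\ref{th:equiv} applies.

Conversely, take the system of Theorem~\ref{th:suff} and $R=I$. The solution of
$\dot P=\cR(P)$ with $P(0)=0$ stays in $\cS_+$. It is nondecreasing, since $P(\tau)$
represents the optimal cost on a horizon of length $\tau$. Steering $I$ to $I/2$, and
repeating with scaled copies, gives an infinite trajectory of finite cost. Thus
$\tr P(\tau)$ is bounded, and $P(\tau)$ converges to an equilibrium in $\cS_+$.
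\end{proof}

For comparison we record the noise-free case, an elementary instance of the classical
connection with Jordan algebras~\cite{Koecher}.

\begin{proposition}[Deterministic systems]\label{prop:det}
The space $\cS$ is invariant for some steerable deterministic system and constant
regular cost if and only if $P^2\in\cS$ for all $P\in\cS$.
\end{proposition}

\begin{proof}
The system $\dot x=u$ with $Z=I$ has $\cR(P)=I-P^2$, which proves sufficiency.

For necessity, normalize to $Z_2=0$ and $Z_3=I$, so that
$\cR(P)=Z_1+A^*P+PA-PBB^*P$. Each homogeneous part maps $\cS$ into $\cS$. Hence
$BB^*\in\cW(\cS)$ and $e^{tA^*}\cS e^{tA}=\cS$, which together give
$e^{tA}BB^*e^{tA^*}\in\cW(\cS)$. So $\cW(\cS)$ contains the controllability Gramian.
The pair $(A,B)$ is controllable, since otherwise a left eigenvector $y^*$ of $A$ with
$y^*B=0$ would make $y^*X_1y$ independent of the input. The Gramian is therefore
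invertible, and $I$ is a pivot by Lemma~\ref{lem:pivot}.
\end{proof}

\section{Sparsity Patterns and Complete Positivity}\label{sec:cp}

The vectors~\eqref{eq:xi} are conjugate-linear. We now determine the graphs for which
this can be avoided. A graph is \emph{trivially perfect} if it has no induced path or
cycle on four vertices. Equivalently, $N[i]$ and $N[j]$ are comparable under inclusion
whenever $i$ and $j$ are adjacent.

\subsection{Sufficient condition}

Here the fill-in caused by one input is cancelled by additional inputs that act only
through the noise.

\begin{theorem}[Sufficiency, completely positive case]\label{th:cp:suff}
If $G$ is trivially perfect, there is a completely positive system, steerable on every
horizon, for which $\cS_G$ is invariant under every cost $Z=\diag(Q,I)$ with
$Q\in\cS_G$ and $Q\succeq0$.
\end{theorem}

\begin{proof}
Number the vertices by nondecreasing degree, so that $N[i]\subseteq N[j]$ for every edge
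with $i<j$. Let $L_j:=\{i\in N[j]:i<j\}$. Attach to $j$ an input $u_j$, and an input
$v_{jab}$ for each nonadjacent pair $a<b$ in $L_j$. Take the drift $\sum_ju_je_j$ and the
diffusion vectors
\[
  u_je_i\ \ (i\in L_j),\qquad
  x_ae_j+v_{jab}e_b,\qquad
  x_be_j-v_{jab}e_a,\qquad
  v_{jab}e_i\ \ (i\in L_j\setminus\{a,b\}).
\]
Lemma~\ref{lem:steer} gives steerability.

The blocks $\cF^*(P)_1$ and $\cF^*(P)_3$ are diagonal. The entry of $\cF^*(P)_3$ at any
input attached to $j$ is $\sum_{i\in L_j}P_{ii}$. The column of $\cF^*(P)_2$ is $Pe_j$
for $u_j$, and $\eta_{jab}:=P_{jb}e_a-P_{ja}e_b$ for $v_{jab}$. Thus
\[
  \cR(P)=Q+\cF^*(P)_1-\sum_j
  \frac{Pe_{jj}P+\sum_{a,b}\eta_{jab}\eta_{jab}^*}{1+\sum_{i\in L_j}P_{ii}}.
\]
Let $P\in\cS_G$, and let $a<b$ be nonadjacent. The entry
$(Pe_{jj}P)_{ab}=P_{aj}P_{jb}$ vanishes unless $a,b\in N[j]$. In that case $b<j$, since
otherwise $a\in N[j]\subseteq N[b]$. So $a,b\in L_j$, and the entry is cancelled by
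$(\eta_{jab}\eta_{jab}^*)_{ab}=-P_{aj}P_{jb}$. The matrix $\eta_{jab}\eta_{jab}^*$ has
no other nonzero entry above the diagonal. Each numerator therefore lies in $\cS_G$.
\end{proof}

\subsection{Necessary condition}

Call a vertex $b$ \emph{bad} if it has a neighbor $b'$ with $N[b]$ and $N[b']$
incomparable, and put
\[
  \mathcal U:=\{w:N[b]\subseteq N[w]\text{ for some bad vertex }b\}.
\]
This set is empty exactly when $G$ is trivially perfect.

\begin{lemma}\label{lem:U}
Let $w\in\mathcal U$.
\begin{enumerate}[\upshape(a)]
\item There are $l\in\mathcal U\cap N[w]$ and $i\in N[w]\setminus N[l]$. The vertices
$i,w,l$ are distinct.
\item $N[w]\not\subseteq N[\Omega]$ for every connected component $\Omega$ of
$G-\mathcal U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $w$ is bad, take for $l$ an incomparable neighbor, which is also bad. Otherwise
take a bad $l$ with $N[l]\subseteq N[w]$. The inclusion is strict, because equality
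would make $w$ bad. In both cases $i$ exists. This forces $l\ne w$, and $i\ne w,l$
because $w,l\in N[l]$.

(b) Take $i,l$ as in~(a), and suppose that $N[w]\subseteq N[\Omega]$. Then $l$ has a
neighbor $s\in\Omega$. Since $s$ is not bad, $N[s]$ and $N[l]$ are comparable. The
inclusion $N[l]\subseteq N[s]$ would put $s$ in $\mathcal U$, so $N[s]\subseteq N[l]$. In
particular, the neighbors of $s$ in $\Omega$ are adjacent to $l$, and the argument can be
repeated for them. By connectedness, $N[\Omega]\subseteq N[l]$. This contradicts
$i\notin N[l]$.
\end{proof}

\begin{theorem}[Necessity, completely positive case]\label{th:cp:nec}
Let $\cS_G$ be invariant for a time-invariant completely positive system and a constant
regular cost. Then \eqref{eq:decay} holds on every horizon, with a fixed $\lambda$, for
$\Pi:=\sum_{w\in\mathcal U}e_{ww}$. If the system is steerable, $G$ is therefore
trivially perfect.
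\end{theorem}

\begin{proof}
Normalize to $Z_2=0$ and $Z_3=I$. Put $\Lambda:=\sum_\alpha D_\alpha^*\Pi D_\alpha$, and
let $\Gamma$ be the projection onto $\ker\Lambda$. At $P=\tau\Pi$ with $\tau>0$, the
objects of Lemma~\ref{lem:var} are
\[
  J_\tau:=M_3=I+\tau\Lambda,\qquad
  K_\tau=-\tau J_\tau^{-1}\Bigl(B^*\Pi+\sum_\alpha D_\alpha^*\Pi C_\alpha\Bigr),\qquad
  \phi(H)=B^*H+\sum_\alpha D_\alpha^*HC_\alpha^\tau,
\]
where $C_\alpha^\tau:=C_\alpha+D_\alpha K_\tau$. We use the last formula for
non-Hermitian $H$ as well.

As $\tau\to\infty$, we have $J_\tau^{-1}\to\Gamma$. Also
$J_\tau^{-1}D_\alpha^*\Pi=O(1/\tau)$, since $\im(D_\alpha^*\Pi)\subseteq\im\Lambda$. It
follows that $\Pi C_\alpha^\tau$ and $C_\alpha^\tau(I-\Pi)$ stay bounded. In other words,
\begin{equation}\label{eq:bounded}
  (C_\alpha^\tau)_{ab}=O(1)\qquad\text{if }a\in\mathcal U\text{ or }b\notin\mathcal U.
\end{equation}

\smallskip\noindent\textbf{Step 1: An input that puts no noise into $\mathcal U$ has no
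drift there.}
Fix $w\in\mathcal U$, and take $i,l$ from Lemma~\ref{lem:U}(a). For $\zeta,\omega\in\C$,
the matrix
\[
  H=\zeta e_{iw}+\bar\zeta e_{wi}+\omega e_{wl}+\bar\omega e_{lw}
\]
lies in $\cS_G$. By Lemma~\ref{lem:var}, the $(i,l)$ entry of
$\phi(H)^*J_\tau^{-1}\phi(H)$ vanishes. This entry is a polynomial in
$\zeta,\bar\zeta,\omega,\bar\omega$, and its coefficient of $\zeta\omega$ gives
\begin{equation}\label{eq:coeff}
  \bigl(\phi(e_{wi})e_i\bigr)^*J_\tau^{-1}\phi(e_{wl})e_l
  +\bigl(\phi(e_{lw})e_i\bigr)^*J_\tau^{-1}\phi(e_{iw})e_l=0.
\end{equation}
The four vectors are
\begin{align*}
  \phi(e_{wi})e_i&=B^*e_w+\textstyle\sum_\alpha(C_\alpha^\tau)_{ii}D_\alpha^*e_w,&
  \phi(e_{lw})e_i&=\textstyle\sum_\alpha(C_\alpha^\tau)_{wi}D_\alpha^*e_l,\\
  \phi(e_{wl})e_l&=B^*e_w+\textstyle\sum_\alpha(C_\alpha^\tau)_{ll}D_\alpha^*e_w,&
  \phi(e_{iw})e_l&=\textstyle\sum_\alpha(C_\alpha^\tau)_{wl}D_\alpha^*e_i.
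\end{align*}
All their coefficients are bounded, by~\eqref{eq:bounded}. Since $w,l\in\mathcal U$, both
$J_\tau^{-1}D_\alpha^*e_w$ and $J_\tau^{-1}D_\alpha^*e_l$ tend to zero. The limit
of~\eqref{eq:coeff} is thus $|\Gamma B^*e_w|^2=0$. We conclude that $\Gamma B^*\Pi=0$.

\smallskip\noindent\textbf{Step 2: The limiting closed loop.}
By Step~1, the range of $\cF^*(\Pi)_2^*$ lies in $\im\Lambda$. So $K_\tau$ converges to
$K:=-\Lambda^\dagger\cF^*(\Pi)_2^*$. Put $\hat A:=A+BK$ and
$\hat C_\alpha:=C_\alpha+D_\alpha K$. By Lemma~\ref{lem:var} and passage to the limit,
\[
  \cL_K(H)=\hat A^*H+H\hat A+\sum_\alpha\hat C_\alpha^*H\hat C_\alpha
\]
maps $\cS_G$ into itself. Being complex-linear, this formula preserves the space of all
complex matrices with pattern $G$.

The substitution $u\to Kx+u$ turns $\cF^*(\Pi)$ into $\diag(Y,\Lambda)$, where
$Y:=\cL_K(\Pi)\in\cS_G$. It suffices to find $\lambda$ with $Y+\lambda\Pi\succeq0$. Then
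$\cF^*(\Pi)+\lambda E^*\Pi E\succeq0$, and \eqref{eq:decay} follows as before.

\smallskip\noindent\textbf{Step 3: The remaining state coordinates.}
The block of $Y$ outside $\mathcal U$ is
\[
  Y_0:=(I-\Pi)Y(I-\Pi)=\sum_\alpha(I-\Pi)\hat C_\alpha^*\Pi\hat C_\alpha(I-\Pi)\succeq0.
\]
By the extended Schur lemma, $\lambda$ exists provided that $\Pi x=0$ and $Y_0x=0$ imply
$Yx=0$. The matrix $Y_0$ is block diagonal along the components of $G-\mathcal U$, so we
may assume that $x$ is supported in one component $\Omega$. For such $x$ we have
$\Pi\hat C_\alpha x=0$ for all $\alpha$, and hence $Yx=\Pi\hat Ax$.

Let $w\in\mathcal U$, and choose $a\in N[w]\setminus N[\Omega]$ by Lemma~\ref{lem:U}(b).
The matrix $\cL_K(e_{aw})$ has pattern $G$, so
\[
  0=e_a^*\cL_K(e_{aw})x
  =(\hat A^*)_{aa}x_w+(\hat Ax)_w+\sum_\alpha(\hat C_\alpha^*)_{aa}(\hat C_\alpha x)_w
  =(\hat Ax)_w.
\]
Thus $Yx=0$, which completes the proof.
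\end{proof}

\subsection{Equivalence}

Say that a subspace \emph{occurs} in a class of systems if it is invariant for some
steerable time-invariant system of that class and some constant regular cost.

\begin{theorem}[Classification of sparsity patterns]\label{th:graphs}
For every graph $G$:
\begin{enumerate}[\upshape(a)]
\item $\cS_G$ occurs among deterministic systems if and only if $G$ is a disjoint union
of cliques. The same holds for $\cS_G^\R$.
\item $\cS_G$ occurs among completely positive systems if and only if $G$ is trivially
perfect.
\item $\cS_G$ occurs among all systems if and only if $G$ is chordal.
\item $\cS_G^\R$ occurs among real It\^o systems if $G$ is chordal, and does not occur in
any class otherwise.
\end{enumerate}
Chordality remains necessary in \textup{(c)} and \textup{(d)} for time-varying systems
and regular costs.
\end{theorem}

\begin{proof}
Either space is closed under squaring exactly when $G$ has no induced path on three
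vertices, so (a) follows from Proposition~\ref{prop:det}. Part~(b) combines
Theorems~\ref{th:cp:suff} and~\ref{th:cp:nec}. The remaining statements follow from
Lemma~\ref{lem:chordal} and Theorems~\ref{th:suff} and~\ref{th:nec}.
\end{proof}

The path on three vertices separates (a) from (b), and the path on four vertices
separates (b) from (c). All band patterns occur in (c) and (d). Rings of length at least
four and two-dimensional grids never occur.

\section{Discussion}\label{sec:disc}

The discussion in~\cite{Briat} singles out properness, self-duality and invariance as the
relevant properties of the semidefinite cone. For cones obtained from invariant subspaces
of steerable systems, self-duality turns out to be neither necessary nor sufficient.

It is not necessary, because every homogeneous cone is linearly isomorphic to $\cS_+$ for
one of Ishi's spaces~\cite{Ishi}, and these are Cholesky spaces. The real pattern of the
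three-vertex path gives one of Vinberg's five-dimensional cones, which is not self-dual.

To see that it is not sufficient, note that a Cholesky space of dimension at least two
has a pivot $c\ne I$. This is clear if $c_1\ne I$. If $c_1=I$, the space is a Jordan
algebra, and each of its nonzero projections is a pivot. By Lemma~\ref{lem:pivot}(a),
$\cS_+$ then has a one-parameter group of automorphisms that moves the ray through $I$.
The cone over a regular pentagon is self-dual for a suitable inner product, but its
automorphisms near the identity are scalar. It therefore never arises.

The restriction to continuous time is essential. The controlled jump $X_1^+=X_3$ reaches
any target in one step. With jump cost $\diag(Q,I)$ it returns the pre-jump Riccati matrix
$Q$, so it is compatible with every subspace containing $Q$. Note also that the noise in
our constructions is designed for the subspace. We do not claim that a given noise model
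preserves a given pattern.

Three questions remain open. We have not treated singular input weights. The completely
positive case is settled only for time-invariant data, and only for sparsity patterns and
for subspaces of real matrices. Finally, we do not know the best dependence on the number
of inputs in Proposition~\ref{prop:speed}.

\begin{thebibliography}{99}

\bibitem{Adlercreutz}
J.~Adlercreutz and R.~Pates.
Cholesky factorisation, and intrinsically sparse linear quadratic regulation.
arXiv:2602.03460, 2026.

\bibitem{AitRami}
M.~Ait Rami, J.~B. Moore, and X.~Y. Zhou.
Indefinite stochastic linear quadratic control and generalized differential Riccati
equation. \emph{SIAM J. Control Optim.}, 40, 2001.

\bibitem{Bamieh}
B.~Bamieh, F.~Paganini, and M.~Dahleh.
Distributed control of spatially invariant systems.
\emph{IEEE Trans. Automat. Control}, 47:1091--1107, 2002.

\bibitem{Briat}
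C.~Briat.
Optimal control and dissipativity of linear Hermitian matrix-valued dynamical systems.
arXiv:2606.08856, 2026.

\bibitem{Chen}
Y.~Chen, T.~T. Georgiou, and M.~Pavon.
Optimal steering of a linear stochastic system to a final probability distribution,
Part~II. \emph{IEEE Trans. Automat. Control}, 61, 2016.

\bibitem{Choi}
M.-D. Choi.
Completely positive linear maps on complex matrices.
\emph{Linear Algebra Appl.}, 10:285--290, 1975.

\bibitem{Chojecki}
A.~Chojecki, P.~Graczyk, H.~Ishi, and B.~Ko{\l}odziejek.
A new class of colored Gaussian graphical models with explicit normalizing constants.
arXiv:2601.16945, 2026.

\bibitem{Damm}
T.~Damm.
\emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.

\bibitem{Goreac}
D.~Goreac.
A Kalman-type condition for stochastic approximate controllability.
\emph{C. R. Math. Acad. Sci. Paris}, 346, 2008.

\bibitem{Ishi}
H.~Ishi.
Explicit formula of Koszul--Vinberg characteristic functions for a wide class of regular
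convex cones. \emph{Entropy}, 18:383, 2016.

\bibitem{JK}
V.~Jurdjevic and I.~Kupka.
Control systems on semi-simple Lie groups and their homogeneous spaces.
\emph{Ann. Inst. Fourier}, 31, 1981.

\bibitem{Koecher}
M.~Koecher.
Die Riccatische Differentialgleichung und nicht-assoziative Algebren.
\emph{Abh. Math. Sem. Univ. Hamburg}, 46, 1977.

\bibitem{Liu}
F.~Liu and P.~Tsiotras.
Reachability and controllability analysis of the state covariance for linear stochastic
systems. arXiv:2406.14740, 2024.

\bibitem{LuWang}
Q.~L\"u and Y.~Wang.
A unified Kalman-type classification of controllability for linear stochastic systems.
arXiv:2610.14975, 2026.

\bibitem{McCurdy}
A.~McCurdy, I.~Collins, and E.~Jensen.
Conditions for complete decentralization of the linear quadratic regulator.
arXiv:2604.03490, 2026.

\bibitem{Motee}
N.~Motee and Q.~Sun.
Sparsity and spatial localization measures for spatially distributed systems.
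arXiv:1402.4148, 2014.

\bibitem{Pates}
R.~Pates and A.~Rantzer.
Optimal control on positive cones. arXiv:2407.18774, 2024.

\bibitem{SV}
H.~Schneider and M.~Vidyasagar.
Cross-positive matrices. \emph{SIAM J. Numer. Anal.}, 7:508--519, 1970.

\bibitem{TV}
L.~Tun\c{c}el and L.~Vandenberghe.
Linear optimization over homogeneous matrix cones.
\emph{Acta Numerica}, 32:675--747, 2023.

\bibitem{VA}
L.~Vandenberghe and M.~S. Andersen.
Chordal graphs and semidefinite optimization.
\emph{Found. Trends Optim.}, 1(4):241--433, 2015.

\end{thebibliography}

\end{document}
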